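# Rigidity of Relative Clusters in Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of neural bandits lets the partition of users change from item to item, and measures the complexity of reward functions with the neural tangent kernel (NTK). In this paper, we ask whether these two choices are compatible: how large must the NTK norm be for two users to agree on some items and disagree on others? Suppose that each arm has density at most $\rho^{-(d-1)}$ on the unit sphere of $\mathbb R^d$, as it does after a random perturbation of size about $\rho$. We prove that, with high probability, all arms induce the same partition, unless the ratio of norm to cluster gap or the size of the problem is exponential in $\rho^4d$. This holds at every depth and is sharp for ReLU networks, so the critical spread is $d^{-1/4}$ up to a logarithmic factor. The proof rests on a new quantitative unique continuation theorem for dot-product kernels. For two sets of constant measure, the least norm is $d^{d/4}e^{O(d)}$. For two opposite spherical caps, we determine it up to a polynomial factor.

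## 1 Introduction

A recommender system learns faster when it shares feedback among similar users. Early work on clustering of bandits assumes one fixed partition of the users [2]. Later work lets the partition depend on the item [3, 4], since people who agree about one genre may disagree about another. Ban, Qi, Wei, Liu and He [1] bring this idea to neural bandits. In their model, each item splits the users into *relative clusters* of equal expected reward, separated by a gap $\gamma$. They express their regret bound through the NTK norm $S$ of the reward functions.

These two ingredients constrain each other. If two users share a cluster on some items and not on others, then the difference of their reward functions vanishes on one set and has size at least $\gamma$ on another. The function space of the ReLU NTK is a Sobolev space, so such functions exist. We study the following question.

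> *How much NTK norm does it take for relative clusters to actually depend on the item?*

We show that the norm is exponential in the dimension unless the items are tightly concentrated. Our ideas and contributions are as follows.

**Methodology.** There are three difficulties.

1. The functions are not analytic, or even differentiable. We show that their derivatives up to order about $d/2$ obey analytic bounds *on average*.
2. The sets of agreement and disagreement are arbitrary, and may be far apart and exponentially small. We join them by a random semicircle, which stays spread out along its whole length.
3. Iterating a local estimate would lose a constant factor in the exponent at each scale. We find a parameter in which the derivative bound has no exponential loss, so one extrapolation crosses all scales.

**Theoretical analysis.** We obtain three results.

1. For spread-out arms, relative clusters are global clusters. Without any gap, $q$ relative clusters still force $q$ global reward functions, up to an exponentially small error.
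2. For any two prescribed measures, we determine the logarithm of the least norm up to a constant factor and an additive $O(\log d)$.
3. For two opposite caps, we find the exact exponential rate.

**Examples.** Below the critical spread, we realize any two partitions of the users with polynomial norm. Above it, we give a cluster structure that one ReLU neuron represents but that requires exponential kernel norm.

Section 2 discusses related work, and Section 3 states the problem. Section 4 describes the method, Section 5 gives the theorems, Section 6 gives examples, and Section 7 concludes. The proofs are in Appendices A and B.

## 2 Related Work

We review clustering of bandits, neural bandits, and the closest results in analysis.

**Clustering of bandits.** Fixed partitions are studied in [2] and, more recently, in [5, 6]. The analysis in [5] covers randomly perturbed adversarial contexts. Item-dependent partitions appear in [3, 4] for linear rewards and in [1] for neural rewards. These works take the cluster structure as given. Two cases of rigidity are elementary: distinct linear functions agree only on a null set, and continuous functions with a gap induce a constant partition on a connected set of items. Neither argument applies to Sobolev functions on a disconnected set.

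**Neural bandits.** Regret bounds in terms of the NTK [8] go back to Zhou, Li and Gu [9]. Bietti and Bach [10] and Chen and Xu [11] identify the function space of the deep ReLU NTK in each fixed dimension. In high dimension, random features cannot efficiently approximate a single neuron [12], and kernel methods with polynomially many samples essentially fit low-degree polynomials [13]. Those results concern the approximation of a given target. We minimize the norm over all functions with a zero set of prescribed size, and we obtain matching bounds.

**Other related works.** The closest result we know is a form of Lévy's determinism due to Berman [14]. An isotropic Gaussian process on the *infinite-dimensional* sphere is determined by its values on any nonempty open set. This fails for the ReLU NTK in every finite dimension. Our theorems give a quantitative finite-dimensional replacement, valid for measurable sets. Nazarov, Sodin and Volberg [15] prove dimension-free estimates for sublevel sets of analytic functions strictly inside the unit ball. Our items lie on its boundary, where their estimates do not apply. Our extremal construction combines the classical profile $(1-|y|^2)_+^m$ (see [20]) with Branson's conformally covariant operators [18, 19].

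## 3 Problem: The Price of Relative Clusters

We use the protocol of [1]. There are $n$ users, and user $u$ has expected reward function $h_u$. In each round $t\le T$, one user arrives with $K$ candidate arms $x_{t,1},\dots,x_{t,K}$. The arms belong to a Borel *catalog* $\mathcal X$ in the unit sphere $\mathbb S\subset\mathbb R^d$.

**Definition 3.1 (Relative clusters and gap [1]).** The relative clusters of an item $x$ are the classes of users with equal value $h_u(x)$. The $\gamma$-gap holds if, for every $x\in\mathcal X$, any two distinct values differ by at least $\gamma$.

Consider a kernel $k(x\cdot y)$ with
$$k(z)=\sum_{i\ge0}b_iz^i,\qquad b_i\ge0,\qquad \sum_i b_i=1. \tag{1}$$
Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb S$, with norm $\|\cdot\|$. By Hermite expansion [16], this form covers the normalized NTK of a fully connected network with any depth and any Lipschitz activation. In particular, let $\psi(z)=\big(\sqrt{1-z^2}+z(\pi-\arccos z)\big)/\pi$ and
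$$\Sigma^0=H^0=z,\qquad \Sigma^l=\psi(\Sigma^{l-1}),\qquad H^l=H^{l-1}\psi'(\Sigma^{l-1})+\Sigma^l .$$
For $L\ge2$, we call $k=(H^L+\Sigma^L)/(L+2)$ the *ReLU NTK*. It is the kernel of [1], rescaled so that $k(1)=1$.

**Assumption 3.2 (Norm).** Every user satisfies $\|h_u\|\le S$.

For the ReLU NTK, this amounts to bounding each user's complexity term $\sqrt{\mathbf h^\top\mathbf H^{-1}\mathbf h}$ of [1, 9] uniformly over finite sets of items.

Let $\mu$ be the uniform probability measure on $\mathbb S$. For $0<\rho\le1$, a random point is *$\rho$-spread* if its density with respect to $\mu$ is at most $\rho^{-(d-1)}$.

**Assumption 3.3 (Spread).** Every arm $x_{t,i}$ is $\rho$-spread.

The arms may depend on each other, on the user and on the past. This is the density condition of smoothed analysis [7], and it allows exponentially large densities. For example, an adversary may choose any cap of angular radius $\alpha\le\pi/2$ and draw the arm uniformly from it. By (4) below, that arm is $\alpha/2$-spread.

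**Definition 3.4 (Price).** For Borel sets $E,B\subset\mathbb S$, let
$$\Pi(E,B)=\inf\{\|h\|:\ h=0\text{ on }E,\ |h|\ge1\text{ on }B\}.$$
For numbers $a,b$, let $\Pi(a,b)$ be the infimum of $\Pi(E,B)$ over $\mu(E)\ge a$ and $\mu(B)\ge b$.

If two users share a cluster on $E$ and are separated by the gap on $B$, then $2S/\gamma\ge\Pi(E,B)$.

**Notations.** Throughout, $d\ge10$, $D=d-1$ and $M=\lfloor(d-5)/2\rfloor$. Thus $M\ge d/2-3\ge d/5$. The letters $c,C$ denote positive universal constants, and $C_L$ depends only on $L$. Their values may change between occurrences.

## 4 Proposed Method

To show that $h$ is small on $B$, we carry its vanishing on $E$ along a random curve. The method has three components.

**Random bridge.** Let $X,Y\in\mathbb S$ have any joint law, and put $r=|X-Y|/2$. Given $(X,Y)$, draw a unit vector $V$ uniformly from a measurably chosen $(d-2)$-dimensional subspace orthogonal to $X$ and $Y$. The *bridge* is
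$$\Gamma(t)=\frac{X+Y}{2}+\frac{X-Y}{2}\cos t+rV\sin t,\qquad 0\le t\le\pi. \tag{2}$$
It runs on $\mathbb S$ from $X$ to $Y$ at speed $r$.

**Derivative bounds.** As in the theory of kernel mean embeddings, an average of $h\circ\Gamma$ is controlled by the kernel evaluated on two independent copies of $\Gamma$. The kernel is analytic in the unit disc, and in high dimension the copies rarely come close. Cauchy's estimate then bounds the averaged derivatives up to order $M$.

**Extrapolation.** Suppose that $h(X)=0$, that $X$ is $\rho$-spread and that $Y$ is $\rho'$-spread. Taylor's formula makes $h$ exponentially small on average for $t\le c\rho$. We then change to the parameter
$$w=\cot^2(t/2). \tag{3}$$
In this parameter, the $j$-th averaged derivative is at most $\sqrt d\,j!\,w^{-j}\|h\|$, with no factor $C^j$. One polynomial extrapolation therefore takes us from $w\approx\rho^{-2}$ to $w\approx\rho'^2$, with error exponentially small in $\rho^2\rho'^2d$. A short second extrapolation reaches $Y$.

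## 5 Rigidity Analysis

We first state the main result in the bandit protocol. Unless the ReLU NTK is named, each statement holds for every kernel of the form (1).

**Theorem 5.1 (Relative clusters are global).** Suppose Assumptions 3.2 and 3.3 hold, and let $\varepsilon=Cd^{3/2}e^{-c\rho^4d}$.

1. Suppose the $\gamma$-gap holds. There is a partition of the users, depending only on the reward functions and $\rho$, that all $TK$ arms induce with probability at least $1-n^2KT(1+S/\gamma)\varepsilon$.
2. Suppose instead that every item of $\mathcal X$ has at most $q\le2^D$ relative clusters, with no gap. Then each user $u$ can be assigned a representative $v(u)$, from a set of at most $q$ users, such that for all $u,t,i$,
$$\mathbb E\,|h_u(x_{t,i})-h_{v(u)}(x_{t,i})|\le S\varepsilon .$$

For constant $\rho$, item dependence is thus invisible unless one of $n,K,T,S/\gamma$ is exponential in $d$. The catalog need not be connected or have any interior. In part (2), evaluating a learner's choices with the representatives' reward functions changes its expected regret by at most $2nKTS\varepsilon$.

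Theorem 5.1 follows from an inequality for a single function.

**Theorem 5.2 (Unique continuation).** Let $h\in\mathcal H$, and let $Y$ be $\rho'$-spread.

1. If $h$ vanishes on a set of measure at least $\rho^D$, then
$$\mathbb E|h(Y)|\le Cd^{3/2}e^{-c\rho^2\rho'^2d}\,\|h\| .$$
2. If $|h|\le\epsilon\|h\|$ on a cap of angular radius $\alpha\le1$, where $0<\epsilon\le1$, then
$$\mathbb E|h(Y)|\le Cd^{3/2}\exp\!\big(-c\alpha^2\rho'^2\min\{d,\log(1/\epsilon)\}\big)\,\|h\| .$$

Next, we determine the price for all measures up to $1/4$, however small.

**Theorem 5.3 (Arbitrary sets).** Let $0<a,b\le1/4$ and $\tau=(ab)^{2/D}$. Then
$$\Pi(a,b)\ \ge\ \max\big\{c\,d^{-3/2}e^{c\tau d},\ \ C^{-d}(1-\tau)^{-d/4}\big\}.$$
For the ReLU NTK,
$$\Pi(a,b)\ \le\ C_L\,d^{7/2}e^{C\tau d}(1-\tau)^{-d/4}.$$

For the ReLU NTK of fixed depth, $\log\Pi(a,b)$ is therefore of order $d\log\frac1{1-\tau}$, up to an additive $O(\log d)$. When $\tau\to1$, the leading constant is exactly $1/4$. For caps, the exponential rate is exact at every pair of radii.

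**Theorem 5.4 (Two caps).** Let $E,B$ be closed caps with angular radii $\alpha,\beta\in(0,\pi/2)$, and let $\kappa=\tan^2(\alpha/2)\tan^2(\beta/2)$. Then
$$\Pi(E,B)\ \ge\ d^{-3/2}(1-\kappa)^{-(d/2-3)} .$$
For the ReLU NTK and caps with opposite centers,
$$\Pi(E,B)\ \le\ C_L\,d^{7/2}(1-\kappa)^{-(d/2+3)} .$$

The same construction shows that the exponent $\rho^4d$ in Theorem 5.1 cannot be improved.

**Corollary 5.5 (Sharpness).** Consider the ReLU NTK, any $0<\rho\le1/2$, and any two partitions of the users into at most $q$ classes. There is an instance with $\rho$-spread arms and rewards in $[0,1]$ in which each arm induces each of the two partitions with probability $1/2$, and
$$S/\gamma\le C_L\,q\,d^{7/2}e^{\rho^4d}.$$

## 6 Examples

**Perturbed items.** Let $n,K,T$ be polynomial in $d$. If $\rho=O\big((\log d/d)^{1/4}\big)$, Corollary 5.5 gives item-dependent clusters with polynomial $S/\gamma$. If $\rho^4d/\log d\to\infty$ and $S/\gamma$ is polynomial, Theorem 5.1 shows that all arms induce one partition with probability tending to one.

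**Two genres.** Take $d=768$, and let the catalog consist of two opposite caps of radius $\pi/3$, centered at $\pm e$. The reward functions $0$ and $\max\{0,e\cdot x\}$ agree on one cap and differ by at least $1/2$ on the other. So a single neuron represents this cluster structure. Here $\kappa=1/9$, and Theorem 5.4 shows that every realization of the structure in the kernel regime has $2S/\gamma>10^{15}$.

**Nearly uniform items.** For agreement on a quarter of the sphere and disagreement on another quarter, the ReLU NTK has price $d^{d/4}e^{O(d)}$.

**Scope.** Theorems 5.1, 5.3 and 5.4 use exact equality within clusters, as in [1]. We treat approximate agreement only on caps, in Theorem 5.2(2). The results do not constrain finite catalogs, or a norm computed only on the observed arms. The universal constants are not optimized, so the statements are informative only in high dimension.

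## 7 Conclusion

We have determined how much tangent kernel norm item-dependent clusters require. With polynomial norm, relative clusters reduce to a single partition once the items are spread well beyond $d^{-1/4}$. A theory that benefits from exact item-dependent clusters therefore needs concentrated items or networks outside the kernel regime. We leave open whether opposite caps minimize the exact exponential rate among all sets of given measures.

## A Proof Details of Theorem 5.1

We bound derivatives along the bridge in Section A.1, extrapolate along it in Section A.2, and prove Theorems 5.2 and 5.1 in Section A.3. We first record some standard facts.

On a $p$-dimensional sphere, the normalized measure of a cap of angular radius $\alpha\le\pi/2$ satisfies
$$\tfrac12(2\alpha/\pi)^p\ \le\ \text{measure}\ \le\ \tfrac12\sin^p\alpha. \tag{4}$$
The measure is proportional to $\int_0^\alpha\sin^{p-1}x\,dx$. The lower bound follows from concavity of the sine, and the upper bound from the substitution $\sin x=\sin\alpha\sin y$. Bernoulli's inequality on $|x|\le d^{-1/2}$ also gives
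$$\int_{-1}^1(1-x^2)^{p/2}dx\ge d^{-1/2}\qquad(0\le p\le d). \tag{5}$$

Write $k=\sum_l\omega_lP_l$ in Gegenbauer polynomials with $P_l(1)=1$. Then $\omega_l\ge0$ and $\sum_l\omega_l=1$. Let $h_{[l]}$ be the projection of $h$ onto the spherical harmonics of degree $l$, a space of dimension $N_l$. With the convention $0/0=0$,
$$\|h\|^2=\sum_l N_l\,\|h_{[l]}\|_{L^2(\mu)}^2/\omega_l. \tag{6}$$

Put $\Phi(x)=(\sqrt{b_i}\,x^{\otimes i})_{i\ge0}$. Every $h\in\mathcal H$ equals $\langle A,\Phi(\cdot)\rangle$ for some $A$ of norm $\|h\|$, so $|h|\le\|h\|$. A *truncation* $g$ of $h$ is the polynomial obtained by keeping the terms up to some degree. The truncations converge to $h$ in $\mathcal H$, and hence uniformly.

In Sections A.1 and A.2, we assume $\|h\|\le1$, $g$ is a truncation of $h$, and $\phi$ is a random variable with $|\phi|\le1$. We write $\bar g(x)=g(x/|x|)$. The dot product on $\mathbb C^d$ is bilinear, while $|\cdot|$ is the Hermitian norm. A tilde marks an independent copy.

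### A.1 Analysis for derivatives

**Lemma A.1 (Two copies).** Let $\Xi$ be a random curve in $\mathbb C^d$, holomorphic near a real point $z_0$. Suppose it is real for real arguments, and its first $j$ derivatives at $z_0$ and its value there are bounded. Suppose that $R=R(\Xi,\tilde\Xi)>0$ is such that both copies are holomorphic on $|z-z_0|<R$, with $|\Xi(z)\cdot\tilde\Xi(\tilde z)|\le1$ for all $z,\tilde z$ in that disc. Then
$$\big|\mathbb E[\phi\,(g\circ\Xi)^{(j)}(z_0)]\big|\le j!\,(\mathbb E R^{-2j})^{1/2}.$$

*Proof.* Truncate $\Phi$ and $k$ at the same degree as $g$. By Cauchy–Schwarz, the square of the left side is at most
$$\big|\mathbb E[\phi\,(\Phi\circ\Xi)^{(j)}(z_0)]\big|^2=\mathbb E\Big[\phi\tilde\phi\;\partial_z^j\partial_{\tilde z}^j\,k\big(\Xi(z)\cdot\tilde\Xi(\tilde z)\big)\big|_{z=\tilde z=z_0}\Big].$$
The truncated $k$ is bounded by $1$ on the closed unit disc. Cauchy's estimate bounds the mixed derivative by $(j!)^2R^{-2j}$. ∎

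**Lemma A.2 (Middle of the bridge).** Let $G_g(w)=\mathbb E[\phi\,g(\Gamma(t))]$, with $w$ as in (3). For $1\le j\le M$ and $w>0$,
$$|G_g^{(j)}(w)|\le\sqrt d\;j!\,w^{-j}.$$

*Proof.* It suffices to argue conditionally on $(X,Y)$. In the new parameter, $\cos t$ and $\sin t$ become $\mathsf c(z)=\frac{z-1}{z+1}$ and $\mathsf s(z)=\frac{2\sqrt z}{z+1}$, which are holomorphic for $\operatorname{Re}z>0$. With $\xi=V\cdot\tilde V$, the dot product of the two copies is
$$1-r^2+r^2\big(\mathsf c(z)\mathsf c(\tilde z)+\xi\,\mathsf s(z)\mathsf s(\tilde z)\big).$$
By Cauchy–Schwarz, its modulus is at most $1$ if $|\mathsf c|^2+|\xi||\mathsf s|^2\le1$ at both $z$ and $\tilde z$. This condition reads $|z-1|^2+4|\xi||z|\le|z+1|^2$, or equivalently $|\xi||z|\le\operatorname{Re}z$. That sector contains the open disc with center $w$ and radius $R=w\sqrt{1-\xi^2}$.

The density of $\xi$ is proportional to $(1-\xi^2)^{(d-5)/2}$. Since $j\le(d-5)/2$, inequality (5) gives $\mathbb E(1-\xi^2)^{-j}\le2\sqrt d\le d$. Lemma A.1 completes the proof. ∎

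Define the pseudometric $\delta(x,y)=\min\{|x-y|,|x+y|\}$, which is at most $\sqrt2$ on $\mathbb S$.

**Lemma A.3 (Separation).** Suppose $X$ is $\rho$-spread. For $0\le t\le\pi/2$ and $1\le j\le M$,
$$\mathbb E\,\delta\big(\Gamma(t),\tilde\Gamma(t)\big)^{-2j}\le(48/\rho)^{2j}.$$

*Proof.* Suppose a nonnegative variable $Z$ satisfies $\mathbb P(Z\le\eta)\le(\eta/\sigma)^p$ for all $0<\eta\le\sigma$, where $p\ge2j+1$. Integration gives
$$\mathbb EZ^{-2j}\le\frac{p}{p-2j}\,\sigma^{-2j}\le(2/\sigma)^{2j}. \tag{7}$$
By (4), this applies to $\delta_0=\delta(X,\tilde X)$ with $p=D$ and $\sigma=\rho$.

Write $P=\Gamma(t)$ and $s=r\sin t$. Then $|P-X|=2r\sin(t/2)\le\sqrt2\,s$. Condition on both pairs of endpoints, and assume by symmetry that $s\ge\tilde s$.

If $s\le\delta_0/6$, then $\delta(P,\tilde P)\ge\delta_0-2\sqrt2\,s\ge\delta_0/2$.

If $s>\delta_0/6$, condition also on $\tilde P$. The point $P$ is uniform on a $(d-3)$-dimensional sphere of radius $s$. A ball of radius $\eta\le s/2$ meets this sphere inside a cap of chord radius $2\eta$. Applying (4) to the balls around $\pm\tilde P$ gives $\mathbb P(\delta(P,\tilde P)\le\eta)\le(2\eta/s)^{d-3}$. By (7), the conditional moment is at most $(4/s)^{2j}$.

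In both cases the conditional moment is at most $(24/\delta_0)^{2j}$. Averaging over the endpoints completes the proof. ∎

**Lemma A.4 (Ends of the bridge).** Let $C_0=1536$, and suppose $X$ is $\rho$-spread. For $0\le t\le\pi/2$ and $1\le j\le M$, both
$$\mathbb E\,|(g\circ\Gamma)^{(j)}(t)|\qquad\text{and}\qquad\mathbb E\,\|\nabla^j\bar g(\Gamma(t))\|_{\rm op}$$
are at most $j!\,(C_0/\rho)^j$. If instead $Y$ is $\rho$-spread, the same bounds hold for $\pi/2\le t\le\pi$.

*Proof.* Let $P=\Gamma(t)$. A symmetric multilinear form on a Euclidean space attains its operator norm on the diagonal [22]. So we can choose measurably a unit vector $U$ with $|\nabla^j\bar g(P)[U,\dots,U]|=\|\nabla^j\bar g(P)\|_{\rm op}$. The two quantities equal $\mathbb E|(g\circ\Xi)^{(j)}(0)|$ for, respectively,
$$\Xi(z)=\Gamma(t+z),\qquad \Xi(z)=\frac{P+zU}{\sqrt{1+2z\,P\cdot U+z^2}} .$$
Both curves satisfy $\Xi\cdot\Xi=1$ and $|\Xi(z)-P|\le4|z|$ for $|z|\le1/2$. For the first, $|\Xi'(z)|^2=r^2\cosh(2\operatorname{Im}z)\le4$. For the second, the radicand factors as $(1+ze^{i\vartheta})(1+ze^{-i\vartheta})$ with $\vartheta$ real, so the binomial series gives $|\Xi(z)-P|\le2|z|/(1-|z|)$.

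Let $\delta=\delta(P,\tilde P)$ and $R=\delta/32$. Changing the sign of $\tilde\Xi$ does not affect $|\Xi\cdot\tilde\Xi|$, so assume $\delta=|P-\tilde P|$. For $|z|,|\tilde z|<R$, the vector $W=\Xi(z)-\tilde\Xi(\tilde z)$ is within $\delta/4$ of $P-\tilde P$. Hence $|W\cdot W-\delta^2|\le\delta^2$, and
$$|\Xi(z)\cdot\tilde\Xi(\tilde z)|=|1-\tfrac12W\cdot W|\le(1-\tfrac12\delta^2)+\tfrac12\delta^2=1 .$$
Apply Lemma A.1 with $\phi$ equal to the sign of the derivative, and then Lemma A.3. The last claim follows by reversing the bridge. ∎

### A.2 Analysis for extrapolation

**Lemma A.5 (Departure).** Suppose $X$ is $\rho$-spread, and almost surely $h(X)=0$ and $|X-Y|\le\ell$. For $0\le t\le\pi/2$,
$$\mathbb E|h(\Gamma(t))|\le\Big(\frac{C_0\ell t}{2\rho}\Big)^M .$$
If $Y$ is also $\rho$-spread, this holds for $0\le t\le\pi$.

*Proof.* Let $\Delta(s)=\Gamma(t)-\Gamma(s)$ and $\Psi(s)=\sum_{i<M}\frac1{i!}\nabla^i\bar g(\Gamma(s))[\Delta(s)^{\otimes i}]$. Then $\Psi(t)=g(\Gamma(t))$, and the derivative telescopes to
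$$\Psi'(s)=\tfrac1{(M-1)!}\nabla^M\bar g(\Gamma(s))\big[\Gamma'(s)\otimes\Delta(s)^{\otimes(M-1)}\big].$$
The bridge has speed at most $\ell/2$. By Lemma A.4,
$$\mathbb E|g(\Gamma(t))|\le\mathbb E|\Psi(0)|+\Big(\frac{C_0\ell}{2\rho}\Big)^M\int_0^tM(t-s)^{M-1}ds .$$
It remains to show that $\mathbb E|\Psi(0)|\to0$ as $g\to h$.

For fixed $d$, the dimension $N_l$ has order $(1+l)^{d-2}$, and $2M\le d-2$. So (6) shows that $\mathcal H$ embeds continuously in the Sobolev space $W^{M,2}(\mathbb S)$. Thus $\bar g\to\bar h$ in $W^{M,2}(\{1/2<|x|<2\})$.

The gradient of a Sobolev function vanishes almost everywhere on its zero set [21, Lemma 7.7]. By induction, $\nabla^i\bar h=0$ almost everywhere on $\{\bar h=0\}$ for $i\le M$. By homogeneity, $\int_{\{h=0\}}\|\nabla^i\bar g\|_{\rm op}\,d\mu\to0$. Since $X$ lies in $\{h=0\}$ and has bounded density, $\mathbb E|\Psi(0)|\to0$. ∎

**Lemma A.6 (Crossing).** Let $G(w)=\mathbb E[\phi\,h(\Gamma(t))]$. Let $1\le j\le M$ and $0<w<z_1<\dots<z_j\le z^*$. Let $I$ be the polynomial of degree less than $j$ that interpolates $G$ at the points $z_l$. Then
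$$|G(w)-I(w)|\le\sqrt d\;\frac{z^*}{w}\Big(1-\frac w{z^*}\Big)^j .$$

*Proof.* The claim involves finitely many values of $G$, so it suffices to prove it for $G_g$. The error equals the divided difference $G_g[w,z_1,\dots,z_j]$ times $\prod_l(w-z_l)$.

By the Hermite–Genocchi formula, this divided difference is the integral of $G_g^{(j)}$ against a positive measure on $[w,z^*]$ that depends only on the nodes. On that interval, Lemma A.2 gives $|G_g^{(j)}(z)|\le\sqrt d\,z^*\,j!\,z^{-j-1}$. The same formula, applied to $1/z$, shows that $j!\,z^{-j-1}$ has integral $1/(w\prod_lz_l)$. So the error is at most $\sqrt d\,(z^*/w)\prod_l(1-w/z_l)$. ∎

**Lemma A.7 (Arrival).** Suppose $Y$ is $\rho'$-spread, $0<t_0\le1$ and $0\le\Lambda\le M$. If $\mathbb E|h(\Gamma(t))|\le e^{-\Lambda}$ for all $t\le t_0$, then
$$\mathbb E|h(Y)|\le Cd^{3/2}\exp(-c\,t_0^2\rho'^2\Lambda).$$

*Proof.* We interpolate twice at nodes of the form $\sigma(1+l/j)$, $0\le l<j$. At any point of $[0,\sigma]$, the absolute values of the Lagrange basis polynomials sum to at most
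$$\sum_{l<j}\frac{(2j)^{j-1}}{l!\,(j-1-l)!}=\frac{(4j)^{j-1}}{(j-1)!}\le11^j\le e^{5j/2}. \tag{8}$$

Let $\phi=\operatorname{sign}h(Y)$ and $Q(s)=\mathbb E[\phi\,h(\Gamma(\pi-s))]$, so that $Q(0)=\mathbb E|h(Y)|$. Set
$$\sigma=\frac4{t_0^2},\qquad\sigma'=\frac{\rho'}{6C_0},\qquad\eta=\frac{\sigma'^2}{8\sigma},\qquad j=\lfloor\Lambda/5\rfloor,\qquad\lambda=j\eta .$$
Since $\lambda\ge\eta\Lambda/5-1$, it suffices to prove $Q(0)\le Cd^{3/2}e^{-\lambda/5}$. This is trivial if $\lambda<5$, because $Q(0)\le1$. So assume $\lambda\ge5$, which implies $1/\eta\le d$.

If $w\ge\sigma$, then $t\le t_0$, so $|G(w)|\le e^{-\Lambda}$. For $s\in[\sigma',2\sigma']$, we have $Q(s)=G(w)$ with $w=\tan^2(s/2)\in[\sigma'^2/4,1]$. Apply Lemma A.6 with $j$ nodes in $[\sigma,2\sigma]$ and $z^*=2\sigma$. Since $w/z^*\ge\eta$, inequality (8) gives
$$|Q(s)|\le e^{5j/2-\Lambda}+\sqrt d\,\eta^{-1}e^{-j\eta}\le2d^{3/2}e^{-\lambda}.$$

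Now interpolate $Q$ at $i=\lfloor\lambda/5\rfloor$ nodes in $[\sigma',2\sigma']$, and evaluate at $0$. Here $1\le i\le M$. For each truncation, Lemma A.4 bounds the interpolation error by $(2\sigma'C_0/\rho')^i=3^{-i}$, and this bound passes to $h$. Therefore
$$Q(0)\le2d^{3/2}e^{5i/2-\lambda}+3^{-i}\le Cd^{3/2}e^{-\lambda/5}. \qquad ∎$$

### A.3 Main Proof

*Proof of Theorem 5.2.* Assume $\|h\|=1$. For (1), let $X$ be uniform on the zero set and independent of $Y$. Lemma A.5 with $\ell=2$ gives $\mathbb E|h(\Gamma(t))|\le e^{-M}$ for $t\le t_0=\rho/(3C_0)$. Apply Lemma A.7 with $\Lambda=M$.

For (2), let $X$ be the center of the cap. Since $|\Gamma(t)-X|\le2\sin(t/2)$, the bridge stays in the cap for $t\le\alpha$. Apply Lemma A.7 with $t_0=\alpha$ and $\Lambda=\min\{M,\log(1/\epsilon)\}$. ∎

*Proof of Theorem 5.1.* Write $u\sim v$ if $\mu\{h_u=h_v\}\ge(\rho/4)^D$. Let $x$ be any of the arms. By Theorem 5.2(1) and Assumption 3.3, for suitable constants in $\varepsilon$,
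$$u\sim v\ \Longrightarrow\ \mathbb E|h_u(x)-h_v(x)|\le S\varepsilon,\qquad u\not\sim v\ \Longrightarrow\ \mathbb P\big(h_u(x)=h_v(x)\big)\le4^{-D}\le\varepsilon. \tag{9}$$

For (1), the gap and Markov's inequality show that related users disagree at $x$ with probability at most $S\varepsilon/\gamma$. Take a union bound over pairs and arms. With the stated probability, at every arm, two users agree exactly when they are related. If this probability is positive, then $\sim$ is an equivalence relation, and its classes form the partition. Otherwise there is nothing to prove.

For (2), Assumption 3.3 gives $\mu(\mathcal X)\ge\rho^D$. Among any $q+1$ users, some two agree at each item of $\mathcal X$. There are at most $q^2\le4^D$ pairs, so some pair is related. A maximal set of pairwise unrelated users thus has at most $q$ members. Every user is related to one of them, and (9) completes the proof. ∎

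## B The Price under the Neural Tangent Kernel

We prove the lower bounds in Theorems 5.3 and 5.4 first. We then construct one function that gives all the upper bounds.

### B.1 Lower bounds

*Proof of the lower bound in Theorem 5.4.* Let $X,Y$ be the centers of $E,B$. Then $\Gamma(t)\in E$ for $t\le\alpha$, and $\Gamma(\pi-\beta)\in B$. Let $h$ be admissible for $\Pi(E,B)$, and take $\phi=\operatorname{sign}h(\Gamma(\pi-\beta))$.

Apply Lemma A.6 to $h/\|h\|$ at $w=\tan^2(\beta/2)$, with $M$ nodes that decrease to $\cot^2(\alpha/2)$. The interpolant is zero, so
$$1\le\|h\|\,\sqrt d\,\kappa^{-1}(1-\kappa)^M .$$
This proves the claim for $\kappa\ge1/d$. For $\kappa<1/d$, it follows from $\|h\|\ge1$ and $(1-\kappa)^{-M}\le2$. ∎

*Proof of the lower bounds in Theorem 5.3.* Let $h$ vanish on $E$ and satisfy $|h|\ge1$ on $B$, where $\mu(E)\ge a$ and $\mu(B)\ge b$. The first bound is Theorem 5.2(1), with $Y$ uniform on $B$, $\rho=a^{1/D}$ and $\rho'=b^{1/D}$.

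The second bound follows from $\|h\|\ge1$ if $\tau\le1/2$. So assume $\tau>1/2$, which gives $\log\frac1{ab}\le D(1-\tau)$. The sphere has Ricci curvature $d-2$. By the transport inequality [17], the uniform law on a set $A$ is within Wasserstein distance $\sqrt{2\log(1/\mu(A))/(d-2)}$ of $\mu$. Hence the uniform laws on $E$ and $B$ have a coupling with $\mathbb E|X-Y|\le3\sqrt{1-\tau}$.

Condition on the event $|X-Y|\le\ell=6\sqrt{1-\tau}$, which has probability at least $1/2$. Both marginals then have density at most $2/(ab)\le2^D$, so they are $\frac12$-spread. Lemma A.5 at $t=\pi$ gives
$$1\le\mathbb E|h(Y)|\le\|h\|\big(6\pi C_0\sqrt{1-\tau}\big)^M .$$
Finally, $M\ge d/2-3$ and $1-\tau\ge1-16^{-2/D}\ge1/d$. Therefore $\|h\|\ge C^{-d}(1-\tau)^{-d/4}$. ∎

### B.2 Construction for the ReLU NTK

**Lemma B.1.** For the ReLU NTK, $\omega_l\ge C_L^{-1}(1+l)^{-5}$, uniformly in $d$.

*Proof.* We have $\psi(0)=1/\pi$, $\psi'(0)=1/2$ and $\psi''(z)=1/(\pi\sqrt{1-z^2})$. So $\psi$ has nonnegative Taylor coefficients, and for even $i$ its $i$-th coefficient is at least $c(1+i)^{-5/2}$. In the coefficientwise order,
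$$\Sigma^2\succeq\tfrac12\psi+\tfrac1{2\pi}\psi^2\succeq\big(\tfrac12+\tfrac z{4\pi}\big)\psi,\qquad (L+2)k\succeq\Sigma^L\succeq2^{2-L}\Sigma^2 .$$
Thus $b_i\ge C_L^{-1}(1+i)^{-5/2}$ for every $i$.

The recurrence $zP_l=\frac{l+d-2}{2l+d-2}P_{l+1}+\frac l{2l+d-2}P_{l-1}$ defines a walk $(Z_i)$ on the nonnegative integers, with $Z_0=0$ and $z^i=\sum_l\mathbb P(Z_i=l)P_l(z)$. The walk steps up with probability at least $1/2$, so $Z_i^2-i$ is a submartingale. By optional stopping, the expected time to reach $l$ is at most $l^2$. Hence the walk reaches $l$ by time $2l^2$ with probability at least $1/2$, and
$$\omega_l=\sum_ib_i\,\mathbb P(Z_i=l)\ge\tfrac12\min_{i\le2l^2}b_i. \qquad ∎$$

**Lemma B.2.** Let $E,B$ be opposite caps as in Theorem 5.4, and let $m=\lceil d/2\rceil+2$. For the ReLU NTK, there is $f\in\mathcal H$ with
$$0\le f\le8,\qquad f=0\text{ on }E,\qquad f\ge(1-\kappa)^m\text{ on }B,\qquad\|f\|\le C_Ld^{7/2}.$$

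*Proof.* Use stereographic coordinates $y\in\mathbb R^D$ with the center of $B$ at the origin. Surface measure is $J^Ddy$, where $J=2/(1+|y|^2)$. We have $B=\{|y|\le\tan(\beta/2)\}$ and $E=\{|y|\ge R\}\cup\{\infty\}$, where $R=\cot(\alpha/2)\ge1$. Put $s=m-D/2\in\{5/2,3\}$ and
$$F=(1-|y|^2/R^2)_+^m,\qquad f=J^sF .$$
The pointwise claims hold because $J\le2$ everywhere and $J\ge1$ on $B$.

For the norm, we use the operator $\mathcal P=\prod_{i=0}^{m-1}\big(-\Delta_{\mathbb S}+\frac{D(D-2)}4-i(i+1)\big)$. For smooth functions $u$ on $\mathbb R^D$, it satisfies $\mathcal P(J^su)=J^{-m-D/2}(-\Delta)^mu$ [18; 19, Lemma 2.2]. Its eigenvalue in degree $l$ is
$$p_l=\prod_{i=0}^{2m-1}(l-s+i).$$
Since $F\in W_0^{m,2}(\{|y|<R\})$, smooth approximation and integration by parts give
$$\sum_lp_l\|f_{[l]}\|_{L^2(\mu)}^2=\frac1{|\mathbb S^D|}\int_{|y|<R}F\,(-\Delta)^mF\,dy, \tag{10}$$
where $|\mathbb S^p|$ is the area of the $p$-dimensional unit sphere. Inside the ball,
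$$(-\Delta)^mF=\frac{4^m\,m!\,\mathbf\Gamma(D/2+m)}{R^{2m}\,\mathbf\Gamma(D/2)},\qquad \int F\,dy=\frac{R^D|\mathbb S^{D-1}|\,\mathbf\Gamma(D/2)\,m!}{2\,\mathbf\Gamma(D/2+m+1)},$$
where $\mathbf\Gamma$ is Euler's gamma function. By (5), $|\mathbb S^{D-1}|/|\mathbb S^D|\le\sqrt d$. So (10) equals
$$R^{D-2m}\,\frac{|\mathbb S^{D-1}|}{|\mathbb S^D|}\,\frac{4^m(m!)^2}{D+2m}\ \le\ 4^m(m!)^2\ \le\ (2m+1)!\ \le\ Cd^7D! .$$

Let $l\ge4$. The first $2s\ge5$ factors of $p_l$ are each at least $(1+l)/5\ge1$. The last $D$ factors have product at least $(l+1)\cdots(l+D)\ge D!\,N_l$. Thus $p_l\ge5^{-5}(1+l)^5D!\,N_l$.

For $l\le3$, we have $|p_l|\le Cd^5D!$, $N_l\le Cd^3$ and $\|f_{[l]}\|_{L^2(\mu)}\le8$. Moving these four terms to the right side of (10) gives
$$\sum_l(1+l)^5N_l\|f_{[l]}\|_{L^2(\mu)}^2\le Cd^7 .$$
Equation (6) and Lemma B.1 complete the proof. ∎

### B.3 Upper bounds

The upper bound in Theorem 5.4 follows from Lemma B.2, since $m\le(d+5)/2$.

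*Proof of the upper bound in Theorem 5.3.* Take opposite caps of measures $a,b$ and radii $\alpha,\beta$. By Lemma B.2, it suffices to prove
$$(1-\kappa)^{-m}\le e^{C\tau d}(1-\tau)^{-d/4}. \tag{11}$$
Convexity and (4) give $\tan(\alpha/2)\le2\alpha/\pi\le(2a)^{1/D}$, and likewise for $\beta$. So $\kappa\le2\tau$, which proves (11) when $\tau\le1/4$.

For $\tau>1/4$, let $\zeta=\pi/2-\min\{\alpha,\beta\}$ and $a_0=\min\{a,b\}$. The same convexity bound gives $1-\kappa\ge2\zeta/\pi$. We claim that $1-\tau\le C\zeta^2$, and we may assume $\zeta\le1/2$.

The latitude of a uniform point has density $Z^{-1}\cos^{d-2}(\cdot)$, where $Z\ge d^{-1/2}$ by (5). Hence $1/4\le1/2-a_0\le\zeta/Z$, and in particular $\zeta^2d\ge1/16$. Integrating over latitudes in $[\zeta,2\zeta]$ gives
$$a_0\ge(\zeta/Z)\cos^{d-2}(2\zeta)\ge\tfrac14e^{-4\zeta^2d}.$$
Therefore $1-\tau\le\frac4D\log\frac1{a_0}\le C\zeta^2$, as claimed. Using $1-\tau\ge1/d$, we obtain
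$$(1-\kappa)^{-m}\le C^d(1-\tau)^{-m/2}\le C^dd^{5/4}(1-\tau)^{-d/4}.$$
This implies (11), because $\tau>1/4$. ∎

*Proof of Corollary 5.5.* Let $\mathcal X=E\cup B$, where $E=-B$ are caps of radius $\pi\rho/2$, and draw each arm uniformly from $\mathcal X$. By (4), the arms are $\rho$-spread. Also $\kappa\le\rho^4\le1/16$ and $m\le3d/4$, so $(1-\kappa)^m\ge e^{-\rho^4d}$.

Let $i_u,j_u\in\{1,\dots,q\}$ be the labels of user $u$ in the two partitions. With $f$ from Lemma B.2, set
$$h_u(x)=\frac{i_uf(x)+j_uf(-x)}{16q}\in[0,1].$$
Items in $B$ induce the first partition, and items in $E$ induce the second. The gap is at least $e^{-\rho^4d}/(16q)$, and $\|h_u\|\le C_Ld^{7/2}$. ∎
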